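# Logarithmic Regret for the Actual Truth Discovery Error in Budgeted Mobile Crowdsensing, with a Matching Small-Gap Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile crowdsensing (MCS) platform with budget $B$ repeatedly hires $K$ of $I$ workers of unknown quality and fuses their reports to track a drifting truth. Liu *et al.* stated a regret bound of order $IK^3\ln B$ for this problem. Their analysis uses an additive proxy for the error, and we show that their payments can cause linear regret. We give a mechanism with logarithmic regret for the mean absolute error itself. We assume independent workers, at least two samples per report, variances within known positive bounds, bounded delays, and a large enough income per round. The benchmark is evaluated at the worst permitted drift. Against the best team with inverse-variance weights, the coefficient of $(\ln B)/\Delta$ is $O(I(a+K^{-3/2})^2)$, where $\Delta$ is the utility gap and $a$ is at most the largest drift during one delay. This coefficient is bounded in $K$, and is $O(IK^{-3})$ when drift is negligible. A lower bound matches it for $I\ge2K$, small gaps, and fixed numbers of tasks and samples. If the platform keeps the aggregation rule of Liu *et al.*, the coefficient is $O(I\ln 2K)$. The mechanism is budget feasible and individually rational. It is truthful up to a chosen bid resolution for workers whose discount factors are at most a known $\gamma<1$. Without discounting, truthfulness forces linear regret. The mechanism enumerates teams and is not computationally efficient.**

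***Index Terms*—Mobile crowdsensing, truth discovery, combinatorial multi-armed bandit, optimal design, regret lower bound.**

## I. Introduction

Mobile crowdsensing (MCS) lets a platform monitor traffic, noise or air quality by paying people to take measurements with their own devices. The measurements conflict, because sensors differ and workers add noise to protect their privacy. They also arrive late, while the measured quantity keeps changing. The platform therefore combines them by *truth discovery*, a weighted aggregation that favors reliable workers.

Reliability is unknown at first, and every trial consumes budget. Liu *et al.* [1] modeled this situation as a combinatorial multi-armed bandit (CMAB). In each round the platform earns a fixed income minus $\beta$ times the mean absolute error (MAE). Their main result [1, Theorem 2] states regret $O(IK^3\ln(B+IK^2\ln(IK^2)))$ against an informed policy that pays workers their bids. The hidden constant contains the inverse square of a gap.

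However, this result leaves three issues open. First, workers are ranked by an additive upper bound on the error, whereas the actual MAE depends on pooled noise and on the slowest team member. Second, the factor $K^3$ suggests that large teams are hard to learn, although each member matters less in a large team. Third, the last step of the proof omits a term that can be linear in $B$ (Section VII-B).

### A. Contributions of Our Work

We keep the data model of [1], including its random and unobserved error levels. We assume independent workers, $D\ge2$ samples per report, report variances in a known interval $[v_-,v_+]\subset(0,\infty)$, bounded delays, and an income of at least twice a known bound on the expected loss. The benchmark pays bids and is evaluated at the worst permitted drift. Our contributions are four-fold.

- *Regret for the Actual Error:* Against the best team with inverse-variance weights, the gap-dependent part of our regret is
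$$O\!\left(\frac{I\beta^2\,(a+\sqrt{v_+}\,K^{-3/2})^2}{\Delta}\,\ln B\right)$$
plus a term independent of $B$ (Theorem 1). Here $a$ measures the effect of delay, and $\Delta$ is the gap in actual utility, which differs from the proxy gap of [1]. For a prescribed admissible rule, including that of [1], the dependence on $K$ is at most logarithmic.
- *Team Evaluation from Hidden Error Levels:* A team's noise has size $K^{-1/2}$. We estimate its contribution to the MAE at the finer scale $K^{-3/2}$, simultaneously for all candidate teams, most of which are never hired.
- *Matching Lower Bound:* For $I\ge2K$, small gaps, and fixed numbers of tasks and samples, the displayed coefficient is optimal up to a constant factor (Theorem 4).
- *Payments Compatible with the Benchmark:* A standard random-price device gives truthfulness over the whole horizon, up to a chosen resolution, for workers with discount factors at most a known $\gamma<1$. Some discounting is necessary.

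### B. Paper Organization

Section II reviews earlier work and Section III describes the system. Section IV formulates the problem and Section V presents the mechanism. Section VI proves its guarantees, Section VII gives lower bounds and comparisons, and Section VIII concludes.

## II. Related Work

Budgeted recruitment has mostly been studied with additive rewards. Gao *et al.* [2] and Xiao *et al.* [3] combined confidence indices with critical payments, and [1] carried this approach to truth discovery. Zhou and Tomlin [4] and Luedtke *et al.* [5] analyzed budgeted multiple plays without incentives. Huang *et al.* [6] considered workers who improve with experience, hired one at a time. These analyses do not cover the error of a fused estimate. Lee *et al.* [7] studied budgeted estimation from sources of unknown variance, but for fixed scores rather than repeated team selection.

Another line of work treats nonlinear rewards. The closest general result is due to Chen *et al.* [8]. For monotone rewards in $[0,M]$ that depend on entire outcome distributions, they obtained regret $O(M^2IK\ln T/\Delta)$ in $T$ rounds. For our reward with inverse-variance weights, Theorem 1 removes the factor $K$ from the leading term and replaces the range $M$ by a sensitivity that can be $K$ times smaller. Their algorithm, unlike ours, needs only an offline optimization oracle. Merlis and Mannor [9] and X. Liu *et al.* [10] largely removed the dependence on $K$ for smooth functions of the outcome *means*. The MAE is not a function of mean delays and mean error levels.

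Regarding incentives, Babaioff *et al.* [11], [12] and Chen *et al.* [13] studied truthful learning for welfare, an objective in which payments cancel. Here payments consume the budget. Our pricing follows Becker *et al.* [14] and Amin *et al.* [15], [16]. The latter used random prices against discounting agents and showed that discounting is needed. We claim no novelty for this device.

We also borrow three statistical tools: elimination with optimal designs [17], [18, Ch. 22], [19], one-step bias correction [20], and the change-of-measure method [21]. In summary, the new elements are the second-order analysis of the team error under hidden error levels and the resulting matching regret bounds. Table I lists the main notation.

**TABLE I. Main notations.**

| Notation | Description |
|---|---|
| $I,\ K,\ N,\ D$ | Numbers of workers, team members, tasks, samples |
| $L,\ A$ | Bounds on the slope of the truth and on delays |
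| $\ell(S),\ u(S),\ b(S)$ | Risk, utility and total bid of team $S$ |
| $\Delta_S,\ \Delta$ | Gap of $S$, smallest positive gap |
| $\Gamma,\ \varepsilon_0$ | Sensitivity of the risk, prior bound on the risk |
| $T,\ H$ | Bound on the number of rounds, length of the pricing stage |

## III. System Overview

A platform with budget $B$ has $N$ tasks and a pool of $I$ workers. The truth $x_n(s)$ of task $n$ is an unknown $L$-Lipschitz function of time, sensed at fixed times $s_1<s_2<\cdots$. Round 1 hires all workers. Each later round hires a *team*, meaning a set of exactly $K<I$ workers.

Worker $i$ has a private cost $c_i$ per round and submits one bid $b_i$ at the start. Both lie in $[c_{\min},c_{\max}]$, where $0<c_{\min}<c_{\max}$. We write
$$b(S)=\sum_{i\in S}b_i,\qquad \bar c=c_{\max}-c_{\min},\qquad \chi=\frac{c_{\max}}{c_{\min}},\qquad T=\frac{B}{Kc_{\min}}.$$
At most $T$ rounds can be paid for.

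## IV. Design Details and Problem Formulation

This section specifies the data and the aggregation rules, and then defines the objective.

### A. Data Collection

*1) Data Sensing Model:* A worker $i$ hired in round $t$ returns $D\ge2$ samples per task,
$$\tilde x_{i,n}^{t,(d)}=x_n(s_t)+\sqrt{DV_{i,n}^t}\;Z_{i,n}^{t,(d)},$$
where the $Z$'s are independent standard Gaussians. In the notation of [1], $DV_{i,n}^t=(\xi_{i,n}^t)^2+\sigma_{i,n}^2$ is the sum of the sensor and privacy variances.

The vectors $(V_{i,n}^t)_n$ are i.i.d. over rounds, with an unknown law on $[v_-,v_+]^N$, and are never observed. The bounds $0<v_-<v_+$ are known. Put $v_{i,n}=\mathbb EV_{i,n}^t$ and $\nu=v_+/v_-$. Levels are *stable* if $V_{i,n}^t=v_{i,n}$ always. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\nu$ and $\chi$.

A worker's *report* is the average of its $D$ samples, and $e_{i,n}$ is the report minus $x_n(s_t)$. Each hire also reveals the *noise copy*
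$$\big((\tilde x_{i,n}^{t,(1)}-\tilde x_{i,n}^{t,(2)})/\sqrt{2D}\big)_{n\le N}.$$
This vector does not involve the truth. It has the same law as $(e_{i,n})_n$, as one sees by conditioning on the levels.

*2) Task Duration Model:* The delays $\tau_i^t\in[0,A]$ are observed upon hiring and are i.i.d. over rounds, with unknown laws and known $A$. Different workers are independent, and delays, levels and the $Z$'s are mutually independent. Team $S$ finishes after $\tau_S=\max_{i\in S}\tau_i^t$.

### B. Truth Discovery

A *rule* maps a team's reports to estimates $\hat x_1,\dots,\hat x_N$. It is *admissible* if it has three properties:

1. Adding a constant to all reports for one task adds that constant to this task's estimate and leaves the others unchanged.
2. Negating all reports negates all estimates.
3. Each estimate lies between the smallest and largest report for its task.

Weighted averages are admissible. So is [1, Algorithm 1] with absolute or squared loss, fixed initial weights, and a stopping test based on the size of the updates.

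The benchmark uses a *reference rule*, for which we consider two cases.

- **Case W.** The reference rule is the average with the unknown weights $w_{i,n}\propto1/v_{i,n}$.
- **Case P.** The reference rule is any prescribed admissible rule known to the platform.

### C. Accuracy Analysis

As in [1], $\mathrm{MAE}^t=\frac1N\sum_n|\hat x_n-x_n(s_t+\tau_S)|$.

*Definition 1 (Risk):* Let $E_n$ be the output of an admissible rule on the errors $(e_{i,n})$ of team $S$. The rule's risk is $\frac1N\sum_n\mathbb E|L\tau_S+E_n|$. The risk of the reference rule is $\ell(S)$.

Let $\psi(\mu,s)=\mathbb E|\mu+sZ|$, and let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Then
$$\partial_\mu\psi=2\Phi(\mu/s)-1,\qquad \partial_s\psi=2\phi(\mu/s).\tag{1}$$
With $s_-=\sqrt{v_-/K}$, define
$$a=\psi(LA,s_-)-\psi(0,s_-),\qquad \kappa=\sqrt{v_+}\,K^{-3/2}.$$
By (1), $a\le\min\{LA,(LA)^2/s_-\}$, and
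$$0\le\psi(\mu,s)-\psi(0,s)\le a\qquad\text{for }0\le\mu\le LA,\ s\ge s_-.\tag{2}$$
Finally, set
$$\begin{aligned}&\text{Case W:}&&\Gamma=a+\kappa,\qquad \varepsilon_0=a+K\kappa,\\&\text{Case P:}&&\Gamma=\varepsilon_0=LA+\sqrt{2v_+\ln 2K}.\end{aligned}\tag{3}$$
In both cases $\Gamma\le\varepsilon_0\le K\Gamma$.

*Lemma 1:*

(a) The expected MAE of an admissible rule is at most its risk, with equality when $x_n(s)=Ls$.

(b) Under stable levels, the rule of Case W has the least risk among admissible rules.

(c) We have $\ell(S)\le\varepsilon_0$. The plain mean over $K$ or more workers also has risk at most $\varepsilon_0$.

*Proof:* (a) The variable $E_n$ is symmetric and independent of $\tau_S$. Hence $z\mapsto\mathbb E|E_n-z|$ is even and convex. The drift has absolute value at most $L\tau_S$, with equality for the linear truth.

(b) Let $G_n=\sum_iw_{i,n}e_{i,n}$. The residuals $e_{i,n}-G_n$ are jointly Gaussian with $(G_n)_n$ and uncorrelated with it, hence independent of it. An admissible rule has error $G_n$ plus an odd function of the residuals, and that function has mean zero. Jensen's inequality gives the claim.

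(c) In Case W, the error given the levels is Gaussian with variance $Q=\sum_iw_{i,n}^2V_{i,n}\ge v_-/K$. Moreover $\mathbb EQ=(\sum_i1/v_{i,n})^{-1}\le v_+/K$. So (2) gives $\ell(S)\le a+\sqrt{v_+/K}=\varepsilon_0$. In Case P, use $\mathbb E\max_{i\in S}|e_{i,n}|\le\sqrt{2v_+\ln2K}$. The plain mean has risk at most $\psi(LA,\sqrt{v_+/K})$, which is at most either value of $\varepsilon_0$. ■

### D. Problem Formulation

The platform earns $u^t=R-\beta\,\mathrm{MAE}^t$ in round $t$. We assume $R\ge2\beta\varepsilon_0$, so that $u(S)=R-\beta\ell(S)$ lies in $[R/2,R]$. Define
$$\rho^*=\max_S\frac{u(S)}{b(S)},\qquad\Delta_S=\rho^*b(S)-u(S).$$
Let $S^*$ be a maximizer. Let $\Delta$ be the smallest positive $\Delta_S$, or $\infty$ if there is none.

*Definition 2 (Regret):* $\mathrm{Reg}(B)=B\rho^*-\mathbb E\sum_tu^t$, where the sum runs over the executed rounds.

This is the benchmark $Bu^*/C^*$ of [1, Definition 5]. That definition needs a time-independent $u^*$, and we take the utility that the informed platform can guarantee against every permitted truth. It is the exact utility when the truth has constant slope $\pm L$, including $L=0$.

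*Definition 3 (Truthfulness):* A worker with discount factor $\gamma_i$ maximizes the expectation of $\sum_t\gamma_i^t(p_i^t-c_i)$, summed over the rounds in which it is hired at payment $p_i^t$. A mechanism is $(\gamma,\delta)$-truthful if, for every $\gamma_i\in(0,\gamma]$ and all bids of the others, bidding $c_i$ is strictly better than any bid with $|b_i-c_i|\ge\delta$.

If costs and bids are multiples of a currency unit $\delta$, this is exact dominant-strategy truthfulness.

*Definition 4 (Individual Rationality):* Every hired worker is paid at least its bid, in every round and every realization.

## V. Elimination Framework for MCS

We first explain how teams are selected, then set the payments, and finally assemble the mechanism. Throughout,
$$\lambda=\ln\Big(10NKT^2\tbinom IK\Big),\qquad\Lambda(r)=\sqrt{\lambda/r}+\lambda/r.$$

### A. Winning Worker Set Determination

The platform keeps a family of active teams and shrinks it in phases. The following form of the Kiefer–Wolfowitz argument [17] provides a short schedule that is informative about every active team.

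*Lemma 2:* For every nonempty family $\mathcal A$ of teams and every $r>0$, there is a list of at most $I(r+1)$ teams from $\mathcal A$, with repetitions, such that the numbers $m_i$ of appearances of the workers satisfy
$$\sum_{i\in S}\frac1{m_i}\le\frac1r\qquad\text{for all }S\in\mathcal A.\tag{4}$$

*Proof:* Let $U$ be the union of the teams in $\mathcal A$. Let $\pi$ maximize $\sum_{i\in U}\ln\pi_i$ over the convex hull of their indicator vectors. The derivative at $\pi$ toward $\mathbf 1_S$ is nonpositive, so $\sum_{i\in S}1/\pi_i\le|U|\le I$. The hull has dimension below $I$, so Carathéodory's theorem gives $\pi=\sum_Sp_S\mathbf 1_S$ with at most $I$ positive coefficients. List each such $S$ exactly $\lceil rIp_S\rceil$ times. Then $m_i\ge rI\pi_i$. ■

Each phase executes this list three times, giving batches 1, 2 and 3. The first two evaluate teams. The third is reserved for the aggregation weights.

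Fix an active team $S$ and let $m_*=\min_{i\in S}m_i\ge r$. Let $\tau_i^{(k)}$ be the $k$-th delay of worker $i$ in batch 1, and put $\mu_k=L\max_{i\in S}\tau_i^{(k)}$ for $k\le m_*$. These are independent copies of $L\tau_S$. Let $e_i^{(k)}$ be the $k$-th noise copy of worker $i$ in batch 2.

*1) Estimator in Case P:* Let $E_n^{(k)}$ be the output of the reference rule on $(e_i^{(k)})_{i\in S}$. Set
$$\hat\ell(S)=\frac1{Nm_*}\sum_{k\le m_*}\sum_n|\mu_k+E_n^{(k)}|.$$

*2) Estimator in Case W:* We treat each task separately and drop the index $n$. Let $\hat v_i$ be the mean squared noise copy of worker $i$ in batch 1. Define
$$y_i=\text{the point of }[v_-/2,\,2v_+]\text{ nearest to }\hat v_i,\qquad w_i(y)=\frac{1/y_i}{\sum_{j\in S}1/y_j}.\tag{5}$$

Let $\mathcal M$ be the set of laws of $\sqrt VZ$, where $V\in[v_-,v_+]$ is independent of $Z$. The true error law $P_i$ belongs to $\mathcal M$. For laws on $\mathbb R$, let
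$$d(P,P')=\int_0^\infty|P(x^2>z)-P'(x^2>z)|\,dz.$$
Choose a pilot law $\hat P_i\in\mathcal M$ that minimizes, to within $v_+/m_i$, the distance $d$ to the empirical law of worker $i$'s batch-1 copies.

For laws $P'=(P_i')_{i\in S}$, define the multilinear functional
$$G_\mu(P')=\int\Big|\mu+\sum_{i\in S}w_i(y)x_i\Big|\prod_{i\in S}P_i'(dx_i).$$
The plug-in value $G_\mu(\hat P)$ accumulates the errors of all $K$ pilots, so we correct it with batch 2. Let $\tilde P_i$ be the empirical law of the $2m_i$ numbers $\pm e_i^{(k)}$. For $K\ge3$, set
$$\hat G_\mu=G_\mu(\hat P)+\sum_{i\in S}\big[G_\mu(\tilde P_i,\hat P_{-i})-G_\mu(\hat P)\big].\tag{6}$$
For $K\le2$, set $\hat G_\mu=m_*^{-1}\sum_{k\le m_*}|\mu+\sum_iw_i(y)e_i^{(k)}|$. The estimate $\hat\ell(S)$ is the average of $\hat G_{\mu_k}$ over $k\le m_*$ and over the tasks.

*3) Elimination:* Write $\hat u=R-\beta\hat\ell$. At tolerance $\varepsilon$, a team $S\in\mathcal A$ is kept if and only if
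$$\frac{\hat u(S)+\beta\varepsilon}{b(S)}\ge\max_{S'\in\mathcal A}\frac{\hat u(S')-\beta\varepsilon}{b(S')}.\tag{7}$$

### B. Worker Payment Calculation

Fix $\gamma\in(0,1)$ and $\delta\in(0,\bar c]$. The first
$$H=I+\Big\lceil\frac1{1-\gamma}\ln\frac{4\bar c}{\delta(1-\gamma)}\Big\rceil$$
rounds form the *pricing stage*. We assume $B\ge(I+KH)c_{\max}$, so this stage is always affordable.

- Round 1 hires everyone at price $c_{\max}$.
- Round $i+1$ tests worker $i$, for $i=1,\dots,I$. The platform draws a uniform price from $[c_{\min},c_{\max}]$ and hires $i$ at that price if it is at least $b_i$. Otherwise it hires worker $i+K$ at $c_{\max}$. Workers $i+1,\dots,i+K-1$ fill the other seats at $c_{\max}$. Indices are taken modulo $I$.
- The remaining rounds of the stage hire a fixed team at $c_{\max}$.

After round $H$, every hired worker is paid its bid.

### C. The Complete Framework

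Let $C_1\ge1$ be the constant of Lemma 5 below, and put
$$\varepsilon_j=2^{-j}\varepsilon_0,\qquad r_j=4C_1^2\lambda\Big(\frac{\Gamma^2}{\varepsilon_j^2}+\frac\Gamma{\varepsilon_j}\Big).$$
Then $C_1\Gamma\Lambda(r_j)\le\varepsilon_j$ and $r_{j+1}\le4r_j$.

**Algorithm 1: Elimination Framework for MCS**

1. Run the pricing stage, aggregating by the plain mean.
2. Apply (7) to all teams with $\hat\ell=0$ and $\varepsilon=\varepsilon_0$. Call the surviving family $\mathcal A_1$.
3. For $j=1,2,\dots$:
   - Execute three times the list of Lemma 2 for $(\mathcal A_j,r_j)$. Stop permanently when the next team is unaffordable.
   - In Case P, aggregate by the reference rule. In Case W, use the plain mean if $j=1$, and otherwise the weights (5) computed from batch 3 of phase $j-1$.
   - Compute $\hat\ell$ from batches 1 and 2. Apply (7) with $\varepsilon=\varepsilon_j$ to obtain $\mathcal A_{j+1}$.

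## VI. Performance Analysis

We establish the regret bound, truthfulness and individual rationality in turn.

### A. Upper Bound on Regret

Write $\|X\|\le\alpha$ if $\mathbb Ee^{|X|/\alpha}\le2$. We use Bernstein's inequality for martingales [22, Theorem 2.19] in the following form. If martingale differences $X_k$ satisfy $\|X_k\|\le\alpha_k$ conditionally on the past, for constants $\alpha_k$, then with probability at least $1-2e^{-\lambda}$,
$$\Big|\sum_kX_k\Big|\le C\Big(\sqrt{\lambda\textstyle\sum_k\alpha_k^2}+\lambda\max_k\alpha_k\Big).\tag{8}$$
In particular, let $X_{i,k}$ be independent with $\|X_{i,k}\|\le\alpha$, and let $\sum_i1/m_i\le1/r$. Then, with the same probability,
$$\Big|\sum_i\frac1{m_i}\sum_{k\le m_i}(X_{i,k}-\mathbb EX_{i,k})\Big|\le C\alpha\Lambda(r).\tag{9}$$

In Lemmas 3–5 we condition on the history before a phase and fix a team $S$ satisfying (4). Lemmas 3 and 4 concern one task in Case W. In their proofs we choose units so that $v_+=1$ and $\kappa=K^{-3/2}$. Note that $1/(4\nu K)\le w_i(y)\le4\nu/K$.

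We first bound the effect of estimating the weights.

*Lemma 3:* Let $\mu$ be a bounded random variable independent of the levels. For deterministic $y$, define
$$F(y)=\mathbb E\,\psi\big(\mu,\sqrt{Q(y)}\big),\qquad Q(y)=\sum_{i\in S}w_i(y)^2V_i.$$
If $y$ is computed by (5) from one batch, then $\mathbb EF(y)\le F(v)+C\kappa/r$. Moreover, $|F(y)-F(v)|\le C\kappa\Lambda(r)$ with probability at least $1-2(K+1)e^{-\lambda}$.

*Proof:* On the box $[v_-/2,2]^S$, write $Q=(\sum_iV_iy_i^{-2})/(\sum_iy_i^{-1})^2$. Both sums are of order $K$. Each summand depends on one coordinate and has bounded first and second derivatives. Therefore
$$Q\ge c/K,\qquad|\partial_iQ|+|\partial_i^2Q|\le CK^{-2},\qquad|\partial_i\partial_jQ|\le CK^{-3}\quad(i\ne j).$$
For $h(q)=\psi(\mu,\sqrt q)$, equation (1) gives
$$h'(q)=q^{-1/2}\phi(\mu/\sqrt q),\qquad h''(q)=\tfrac12q^{-3/2}(\mu^2/q-1)\,\phi(\mu/\sqrt q).$$
Thus $|h'(Q)|\le CK^{1/2}$ and $|h''(Q)|\le CK^{3/2}$, uniformly in $\mu$. The chain rule yields $|\partial_iF|+|\partial_i^2F|\le C\kappa$, and $|\partial_i\partial_jF|\le C\kappa/K$ for $i\ne j$. So the Hessian of $F$ has operator norm at most $C\kappa$.

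Put $z_i=\hat v_i-v_i$. The clipping in (5) is inactive when $|z_i|\le v_-/2$. Hence both $(y_i-v_i)^2$ and $|y_i-\hat v_i|$ are at most $C\min\{z_i^2,|z_i|\}$. Taylor's theorem gives
$$\Big|F(y)-F(v)-\sum_i\partial_iF(v)z_i\Big|\le C\kappa\sum_i\min\{z_i^2,|z_i|\}.\tag{10}$$
Since $\mathbb Ez_i=0$ and $\mathbb Ez_i^2\le3/m_i$, the first claim follows from (4).

A squared noise copy has norm at most $C$, so (9) bounds the linear term in (10) by $C\kappa\Lambda(r)$. Applied to each worker separately, (9) also gives $|z_i|\le C\Lambda(m_i)$. Considering $m_i\ge\lambda$ and $m_i<\lambda$ in turn, we get $\min\{z_i^2,|z_i|\}\le C\lambda/m_i$. By (4), the right side of (10) is then at most $C\kappa\lambda/r$. We have used (9) $K+1$ times. ■

Next, we show that the correction (6) leaves only a second-order bias.

*Lemma 4:* With probability at least $1-2(K+1)e^{-\lambda}$,
$$\Big|\frac1{m_*}\sum_{k\le m_*}\big(\hat G_{\mu_k}-G_{\mu_k}(P)\big)\Big|\le C\kappa\Lambda(r).$$

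*Proof:* Let $G$ and $\hat G$ denote the averages of $G_{\mu_k}$ and $\hat G_{\mu_k}$ over $k$. Batch 1 determines the $\mu_k$, the weights $w=w(y)$ and the pilots.

Suppose first that $K\le2$. Given batch 1, $\hat G$ is an average of $m_*$ independent variables with mean $G(P)$. The $k$-th differs from a fixed constant by at most $\sum_i|e_i^{(k)}|$. Since $\kappa\ge2^{-3/2}$, (9) gives the claim. From now on let $K\ge3$.

*Step 1: Pilot accuracy.* Let $Y_i$ be the distance $d$ between $P_i$ and its batch-1 empirical law. Then
$$\mathbb EY_i\le\int_0^\infty\sqrt{P_i(x^2>z)/m_i}\,dz\le C/\sqrt{m_i}.$$
Replacing one sample $x$ by $x'$ changes $Y_i$ by at most $|x^2-x'^2|/m_i$. The Doob martingale of $Y_i$ therefore has increments of conditional norm at most $C/m_i$. By (8), $Y_i\le C\Lambda(m_i)$ with probability at least $1-2e^{-\lambda}$.

Put $d_i=d(\hat P_i,P_i)$. The choice of $\hat P_i$ gives $d_i\le2Y_i+1/m_i$. Also $d_i\le2$, because both laws have second moment at most 1. Hence, outside an event of probability $2Ke^{-\lambda}$, we have $d_i^2\le C\lambda/m_i$ for all $i$, and so
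$$\sum_id_i^2\le C\lambda/r.\tag{11}$$

*Step 2: Smoothing by the other workers.* Remove one or two workers from $S$, and give each remaining worker any law in $\mathcal M$. Their weighted sum $W$ is a mixture of centered Gaussians with variances at least $(K-2)v_-/(4\nu K)^2\ge c/K$. Let $J(x)=m_*^{-1}\sum_k\mathbb E_W|\mu_k+x+W|$. Since $\partial_\mu^2\psi=2\phi(\mu/s)/s$ and $\partial_\mu^4\psi=2\phi''(\mu/s)/s^3$,
$$|J''|\le CK^{1/2},\qquad|J''''|\le CK^{3/2}.\tag{12}$$

*Step 3: Fluctuation.* Remove worker $i$ and give the others their pilot laws. Put $g_i(x)=\frac12[J(w_ix)+J(-w_ix)]$. Then
$$G(\tilde P_i,\hat P_{-i})=\frac1{m_i}\sum_{k\le m_i}g_i(e_i^{(k)}),$$
and (12) gives $|g_i(x)-g_i(0)|\le C\kappa x^2$. Apply (9) conditionally on batch 1. With probability at least $1-2e^{-\lambda}$, the estimate $\hat G$ is within $C\kappa\Lambda(r)$ of its conditional mean
$$\bar G=G(\hat P)+\sum_iG(P_i-\hat P_i,\hat P_{-i}).$$

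*Step 4: Bias.* Number the workers $1,\dots,K$. Telescoping twice by multilinearity gives
$$G(P)-\bar G=\sum_{j<i}G\big(P_1,\dots,P_{j-1},\,P_j-\hat P_j,\,\hat P_{j+1},\dots,\hat P_{i-1},\,P_i-\hat P_i,\,\hat P_{i+1},\dots,\hat P_K\big).$$
In the $(i,j)$ term, all other coordinates carry laws in $\mathcal M$. Let $J$ be the corresponding function from Step 2. All the laws are symmetric, so the term is the integral of
$$g(x,x')=\tfrac14\sum_{\pm,\pm}J(\pm w_ix\pm w_jx')$$
against $(P_i-\hat P_i)\otimes(P_j-\hat P_j)$. For $x,x'\ge0$, (12) gives
$$|\partial_x\partial_{x'}g|=\frac{w_iw_j}4\Big|\int_{-w_ix}^{w_ix}\int_{-w_jx'}^{w_jx'}J''''(p+q)\,dq\,dp\Big|\le CK^{-5/2}xx'.$$
Changing variables to $x^2$ and $x'^2$, we obtain a function $\omega$ with $|\omega|\le CK^{-5/2}$ such that
$$g(x,x')-g(x,0)-g(0,x')+g(0,0)=\int_0^{x^2}\!\!\int_0^{x'^2}\omega(z,z')\,dz'\,dz.$$
Both signed measures have total mass zero, so the last three terms on the left integrate to zero. By Fubini's theorem and the definition of $d$, the $(i,j)$ term is at most $CK^{-5/2}d_id_j$ in absolute value. The Cauchy–Schwarz inequality and (11) now give
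$$|G(P)-\bar G|\le CK^{-5/2}\Big(\sum_id_i\Big)^2\le C\kappa\sum_id_i^2\le C\kappa\lambda/r.$$
Together with Step 3, this proves the lemma. ■

*Lemma 5:* There is a constant $C_1\ge1$, depending only on $\nu$, such that in both cases $|\hat\ell(S)-\ell(S)|\le C_1\Gamma\Lambda(r)$ with probability at least $1-10NKe^{-\lambda}$.

*Proof:* In Case P, $\hat\ell(S)$ is an average of $m_*\ge r$ independent variables with mean $\ell(S)$. The $k$-th lies between $0$ and $LA+N^{-1}\sum_n\max_i|e_{i,n}^{(k)}|$. By the Gaussian tail bound its norm is at most $C\Gamma$, so (9) applies.

In Case W, fix a task. Let $F$ be the function of Lemma 3 with $\mu$ uniform on $\mu_1,\dots,\mu_{m_*}$. Then $m_*^{-1}\sum_kG_{\mu_k}(P)=F(y)$, so Lemma 4 places the estimate for this task within $C\kappa\Lambda(r)$ of $F(y)$.

The delays are independent of the noise copies. We may thus condition on them and apply Lemma 3, which gives $|F(y)-F(v)|\le C\kappa\Lambda(r)$.

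Finally, $F(v)$ is the average of the $m_*$ independent variables $\mathbb E_V\psi(\mu_k,\sqrt{Q(v)})$, whose mean is the reference risk for the task. By (2) they lie in a fixed interval of length $a$, so (9) bounds the remaining error by $Ca\Lambda(r)$. Over all tasks, the failure probability is at most $N(4K+6)e^{-\lambda}\le10NKe^{-\lambda}$. ■

*Theorem 1:* Consider the model of Sections III and IV, with $D\ge2$, $R\ge2\beta\varepsilon_0$ and $B\ge(I+KH)c_{\max}$. In Cases W and P, for every bid vector and every $L$-Lipschitz truth, Algorithm 1 satisfies
$$\mathrm{Reg}(B)\le C\left[\min\Big\{\frac{I\lambda\beta^2\Gamma^2}{\Delta},\ \beta\Gamma\sqrt{I\lambda T}\Big\}+I\lambda\beta\Gamma\ln2K+RH\right].\tag{13}$$
Here $\Gamma$ is given by (3), $\lambda=O(\ln(NT)+K\ln I)$, and $C$ depends only on $\nu$ and $\chi$.

*Proof:* The pricing stage spends at most $(I+KH)c_{\max}$, and its expected utility is nonnegative by Lemma 1. Less than $Kc_{\max}$ remains at the end. Also $\rho^*\le R/(Kc_{\min})$ and $I\le H$. Let $S_t$ be the team of round $t$, and let $\ell^t$ be the risk of the rule used in that round. Lemma 1(a) gives
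$$\mathrm{Reg}(B)\le CRH+\mathbb E\sum_{t>H}\Delta_{S_t}+\beta\,\mathbb E\sum_{t>H}\big(\ell^t-\ell(S_t)\big).\tag{14}$$

*Selection loss.* Call the run *accurate* if $|\hat\ell(S)-\ell(S)|\le\varepsilon_j$ for every completed phase $j$ and every $S\in\mathcal A_j$. The initial estimate $\hat\ell=0$ has error at most $\varepsilon_0$ by Lemma 1(c). Whether a phase can be completed is known at its start, and at most $T$ phases are completed. By Lemma 5 and the choice of $\lambda$, the run is inaccurate with probability at most $1/T$. Since $\Delta_S\le\chi R$, inaccurate runs contribute at most $\chi R$.

In an accurate run, $S^*$ always passes (7), because its left side is at least $\rho^*$ and the right side is at most $\rho^*$. Any team $S$ that passes at tolerance $\varepsilon$ therefore satisfies
$$\frac{u(S)+2\beta\varepsilon}{b(S)}\ge\frac{u(S^*)-2\beta\varepsilon}{b(S^*)},$$
which implies $\Delta_S\le4\chi\beta\varepsilon$. Thus all teams of phase $j$ have gap at most $8\chi\beta\varepsilon_j$, and the phase contributes at most
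$$3I(r_j+1)\cdot8\chi\beta\varepsilon_j\le C\beta I\Big(\frac{\lambda\Gamma^2}{\varepsilon_j}+\lambda\Gamma+\varepsilon_j\Big).\tag{15}$$

Fix $x>0$. Gaps of size at least $x$ occur only in phases with $\varepsilon_j\ge x/(8\chi\beta)$. The middle term of (15) is at most the first unless $\varepsilon_j>\Gamma$, which holds in at most $\log_2K$ phases. Summing the geometric series and using $\beta\varepsilon_0\le R$, we find that these gaps total at most
$$C\big(I\lambda\beta^2\Gamma^2/x+I\lambda\beta\Gamma\ln2K+RI\big).$$
The choice $x=\Delta$ accounts for every positive gap. Alternatively, take $x=\beta\Gamma\sqrt{I\lambda/T}$ and bound the smaller gaps by $xT$. This yields the minimum in (13).

*Aggregation loss.* The last term of (14) vanishes in Case P. In Case W, phase 1 contributes at most $3\beta I(r_1+1)\varepsilon_0\le C\beta I(\lambda\Gamma+\varepsilon_0)$, since $\Gamma\le\varepsilon_0$.

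The schedule of phase $j+1$, including which of its rounds are affordable, is determined before batch 3 of phase $j$ is collected. Condition on the history up to that moment, and apply the first claim of Lemma 3 with $\mu=L\tau_{S_t}$. As $S_t\in\mathcal A_j$, each round of phase $j+1$ has expected excess risk at most $C\kappa/r_j$. Since $r_{j+1}\le4r_j$ and $\kappa/r_j\le\varepsilon_j$, the phase contributes at most $C\beta I(\kappa+\varepsilon_j)$.

A completed phase $j$ satisfies $T\ge r_j\ge4^j/K^2$, so there are at most $C\lambda$ phases. The aggregation loss is therefore at most $C(I\lambda\beta\Gamma+RI)$. Substituting both bounds into (14) proves (13). ■

*Remark 1:* For fixed $\gamma$ and $\delta$, and $\Delta\le\beta\Gamma/\ln2K$, Theorem 1 gives
$$\limsup_{B\to\infty}\frac{\mathrm{Reg}(B)}{\ln B}\le\frac{CI\beta^2\Gamma^2}{\Delta}.\tag{16}$$
In Case W we always have $\Gamma\le LA+\sqrt{v_+}K^{-3/2}$. If $LA\le\sqrt{v_+}/K$, then $\Gamma^2\le Cv_+K^{-3}$.

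### B. Truthfulness

*Theorem 2:* If $B\ge(I+KH)c_{\max}$, Algorithm 1 is $(\gamma,\delta)$-truthful.

*Proof:* Let $z=|b_i-c_i|\ge\delta$. During the pricing stage, worker $i$'s bid affects its payoff only in round $t=i+1$. Compared with the truthful bid, it loses there in expectation
$$\frac{\gamma_i^t}{\bar c}\int_0^zp\,dp=\frac{\gamma_i^tz^2}{2\bar c}.$$
After round $H$, the truthful bid earns zero and $b_i$ earns at most $z$ per round, whatever the schedule. Since $H+1-t\ge H-I$, the gain is at most
$$\frac{z\gamma_i^{H+1}}{1-\gamma_i}\le\gamma_i^tz\,\frac{\gamma^{H-I}}{1-\gamma}\le\frac{\gamma_i^tz\delta}{4\bar c}.$$
This is less than the loss. ■

*Remark 2:* For real-valued costs, take $\delta=\min\{\bar c,c_{\min}/T\}$. Undominated bids are then within $\delta$ of the costs, and evaluating the benchmark at the true costs adds at most $B\rho^*\delta/c_{\min}\le R$ to the regret. For fixed $\gamma$ we have $H=I+O(\ln T)$, so the regret remains logarithmic.

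*Remark 3:* The truthfulness proof in [1] compares quotes within one round, with the platform's state frozen. That comparison also holds here if the price list is counted as part of the state and each price is treated as a take-it-or-leave-it offer. It says little, because the list came from the bids. We therefore use Definition 3, in which a bid acts on all rounds.

### C. Individual Rationality

*Theorem 3:* If $B\ge(I+KH)c_{\max}$, Algorithm 1 is individually rational and never exceeds the budget.

*Proof:* Each payment equals $c_{\max}$, the worker's bid, or a test price no smaller than the bid. The pricing stage is affordable by assumption, and later rounds are executed only when affordable. ■

## VII. Lower Bounds and Comparison

### A. Lower Bound on Regret

Call a mechanism *feasible* if it respects the budget, is individually rational, and aggregates by an admissible rule chosen on the basis of earlier rounds. Call it *consistent* if, on every instance, its regret is at most $O(B^p)$ for every $p>0$.

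We work in Case W with stable levels, truthful bids and $x_n(s)=Ls$. By Lemma 1(a) and (b), a feasible mechanism earns at most $u(S_t)$ in expectation in each round $t\ge2$. Hence
$$\mathrm{Reg}(B)+R\ge\mathbb E\sum_{t\ge2}\Delta_{S_t}+\rho^*\,\mathbb E\Big[B-\sum_{t\ge2}b(S_t)\Big].\tag{17}$$
Suppose that $S^*$ is the unique optimal team and is hired $n^*$ times. With $\eta=\min\{\rho^*,\Delta/(Kc_{\max})\}$, (17) implies
$$\mathrm{Reg}(B)+R\ge\eta\,\mathbb E\big[B-b(S^*)n^*\big].\tag{18}$$
The brackets in (17) and (18) are nonnegative in every realization.

*Theorem 4:* Consider Case W with $R\ge2\beta\varepsilon_0$. There is $c>0$, depending only on $\nu,\chi,N,D$, with the following property. For all $K<I$ and $0<\Delta\le c\min\{\beta\Gamma,R/K\}$, there is an instance with gap $\Delta$ on which every feasible consistent mechanism satisfies
$$\liminf_{B\to\infty}\frac{\mathrm{Reg}(B)}{\ln B}\ge\frac{c\,(I-K)\beta^2\Gamma^2}{\Delta}.$$

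*Proof:* Take $K-1$ *core* workers with cost $c_{\min}$, zero delay and variance $v_-$. Every other worker has cost $c_{\max}$ and a type $\theta\in[0,1/4]$. Let $f(\theta)$ be the risk of the core together with one worker of type $\theta$. We define the types in one of two ways.

- If $a\ge\kappa$, type $\theta$ has variance $v_-$. Its delay is $A$ with probability $\frac12-\theta$ and zero otherwise. Then $f(\theta)=\psi(0,s_-)+a(\frac12-\theta)$.
- If $a<\kappa$, type $\theta$ has zero delay and variance $v_+/(1+(\nu-1)\theta)$. Then
$$f(\theta)=\sqrt{2/\pi}\,\Big(\frac{K-1}{v_-}+\frac{1+(\nu-1)\theta}{v_+}\Big)^{-1/2}.$$

In both cases $-f'\ge c'\Gamma$, with $c'>0$ depending only on $\nu$. The Kullback–Leibler divergence between the data of one hire under types $0$ and $\theta$ is at most $CND\theta^2$. Replacing a core worker by any other worker cannot lower the risk. So a team containing a worker of type $\theta$ has risk at least $f(\theta)$.

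Choose $\theta$ with $\beta(f(0)-f(\theta))=\Delta$. For small $c$, such a $\theta$ exists and satisfies $\theta\le\Delta/(c'\beta\Gamma)\le1/8$. Give type $\theta$ to one *special* worker, and type $0$ to the remaining $I-K$ *ordinary* workers. The core with the special worker has the least cost and the least risk, so it is optimal. For small $c$ we also have $\rho^*\bar c\ge R\bar c/(2Kc_{\max})\ge\Delta$.

Consider a team with $k\ge1$ ordinary workers. Its gap is at least $k\rho^*\bar c$ if it contains the special worker, and at least $\Delta+(k-1)\rho^*\bar c$ otherwise. Either way the gap is at least $k\Delta$. The core with one ordinary worker has gap exactly $\Delta$, so the instance has gap $\Delta$. If $n_j$ counts the hires of worker $j$ after round 1, then (17) gives
$$\mathrm{Reg}(B)+R\ge\Delta\sum_{j\text{ ordinary}}\mathbb En_j.\tag{19}$$

Fix an ordinary worker $j$, and form a second instance by changing its type to $2\theta$. The core with $j$, denoted $S'$, is now the unique optimal team. Let $\mathbb P$ and $\mathbb P'$ be the laws of the history in the two instances, and let $\mathcal E=\{n_j\ge B/(2b(S'))\}$.

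By (19), Markov's inequality and consistency, $\mathbb P(\mathcal E)=O(B^{p-1})$ for every $p>0$. By (18) in the second instance, $\mathbb P'(\mathcal E^c)=O(B^{p-1})$ as well. The Bretagnolle–Huber inequality [18, Theorem 14.2] states that
$$\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.$$
The number of rounds is bounded, so the chain rule gives $\mathrm{KL}(\mathbb P,\mathbb P')\le CND\theta^2(\mathbb En_j+1)$. Consequently
$$\liminf_{B\to\infty}\frac{\mathbb En_j}{\ln B}\ge\frac1{CND\theta^2}\ge\frac{c\beta^2\Gamma^2}{\Delta^2}.$$
Summing over $j$ in (19) finishes the proof. ■

Thus, in Case W with $I\ge2K$ and $\Delta\le c\min\{\beta\Gamma/\ln2K,\,R/K\}$, the bound (16) is tight. For fixed $\nu,\chi,N,D,\gamma,\delta$, the optimal worst-case coefficient of $\ln B$ is
$$\Theta\Big(I\beta^2\big(a+\sqrt{v_+}\,K^{-3/2}\big)^2\big/\Delta\Big).$$

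### B. Performance Comparison

The last inequality of [1, Eq. (48)] drops the term $Bu^*(1/C^*-1/C^\star)$, where $C^*$ is the optimal team's total bid and $C^\star$ is its total critical payment. This term cannot be removed.

*Proposition 1:* The mechanism of [1] has regret $\Omega(B)$ on some instance, even if it reads the error levels exactly, as its analysis assumes.

*Proof:* Take statistically identical workers with stable levels and zero delays. Take $R$ large enough that the indices in [1, Eq. (22)] are positive. Let $K$ workers bid $c_{\min}$ and the others $c_{\max}$. All teams have the same utility $u>0$, the confidence radii vanish, and all index numerators agree. By [1, Eq. (25)], each winner is paid $c_{\max}$. The regret is therefore at least $\frac{uB}K\big(\frac1{c_{\min}}-\frac1{c_{\max}}\big)-R$. ■

No other payment rule avoids linear regret when workers do not discount. The proof is the usual information-rent argument; compare [15].

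*Proposition 2:* In Case W, suppose that a feasible mechanism makes truthful bidding maximize each worker's expected undiscounted payoff. Then its worst-case regret is $\Omega(B)$.

*Proof:* Take identical workers with stable levels. Give workers $2,\dots,K$ cost $c_{\min}$, and workers $K+1,\dots,I$ cost $c_{\max}$. First let $c_1=c_{\min}+\bar c/2$, so that $S^*=\{1,\dots,K\}$ is the unique optimal team. By (18), either the regret is at least $\eta B/2-R$, or worker 1 is hired at least $B/(2b(S^*))$ times in expectation.

In the latter case, let $c_1=c_{\min}$ instead. By bidding $c_{\min}+\bar c/2$, worker 1 would earn $\Omega(B)$, so it earns $\Omega(B)$ when truthful. Its surplus is at most the bracket in (17). Hence the regret on this second instance is $\Omega(B)$. ■

## VIII. Conclusion

We have obtained logarithmic regret for the actual error of dynamic truth discovery under a budget, with hidden random error levels and random delays. For inverse-variance weights, the leading gap-dependent coefficient is bounded in the team size and decays as $K^{-3}$ when drift is negligible. It is order-optimal for small gaps when $I\ge2K$ and the numbers of tasks and samples are fixed. The payments respect the budget and are truthful, up to a chosen resolution, for discounting workers.

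These results are theoretical, and Algorithm 1 examines up to $\binom IK$ teams. It remains open whether an offline optimization oracle suffices to reach the same regret, and what the sharp dependence on $N$ and $D$ is.
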